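# Adjusting for imbalanced covariates in randomized clinical trials: limits to the objectivity of propensity score weighting

Claude

*Autonomous unpublished manuscript*

## Summary

With equal allocation, overlap weighting on a fixed set of baseline covariates never loses precision in large samples, and the weights are computed without outcomes. In practice, covariates are often included because they look imbalanced. We show that the precision guarantee cannot be extended to this practice.

Suppose each of $p$ candidates enters the propensity model if it fails a two-sided balance test at level $\alpha\le0.9$. For large $p$, the worst-case asymptotic variance relative to the unadjusted estimator is of order $pR^2H(\alpha)$. Here $R^2$ is the share of outcome variance explained by the candidates and $H$ is the binary entropy. No rule selecting the same expected number of covariates does worse by more than a constant factor, even if it uses the outcomes.

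Weak collinearity is no safeguard. With 5% balance tests and sufficiently many candidates, the type I error can be arbitrarily close to one although all pairwise correlations are arbitrarily small and all eigenvalues of the correlation matrix lie in $[0.4,10]$. In contrast, the variance is bounded uniformly in $p$ when the condition number is at most $1.13$.

## 1 Introduction

Randomization balances baseline characteristics on average, but any one trial shows some differences between its arms. Adjusting for prognostic covariates corrects for these differences and increases power. Propensity score weighting does so without an outcome model [1,2].

Zeng, Li, Wang and Li [3] proposed overlap weighting (OW) [4] for this purpose. OW exactly balances every covariate in a logistic propensity model. With equal allocation, enlarging a fixed model never increases its asymptotic variance. They argue that the method protects against fishing because the weights do not involve the outcomes. They encourage pre-specification, but also recommend including prognostic covariates that show baseline imbalance. That choice makes the model random, and their theory does not cover it.

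Selecting covariates by balance tests has long been criticized [5,6]. The theory for equal allocation, however, suggests that the main cost is lost power. Permutt [7] showed that testing one covariate and adjusting if it fails is conservative. Zhao and Ding [8] proved the same for a joint test that triggers adjustment for all covariates or none. They left the theory of covariate-by-covariate selection open, and conjectured that it may have merits over full adjustment in high dimensions.

A second literature concerns strategic selection. Berk et al. [9] showed that searching over regression models can move a test statistic by order $\sqrt p$, and Lu and Ding [10] studied such searches in experiments. Fisher [11] showed that an analyst who is blinded to the outcomes, but can predict them, can still fish. The analyst in this paper has no strategy. The rule is mechanical, uses no information about the outcome, and is unchanged if the arm labels are exchanged.

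In this paper we determine the order of the worst-case damage done by that rule. Section 2 gives the limiting distribution of the estimator. Section 3 gives upper and lower bounds of the same order, a finite-sample consequence, and a construction showing that the damage is unbounded even for well-conditioned covariates. Section 4 evaluates this construction numerically. All proofs are in the Appendix.

## 2 Overlap weighting after balance tests

### 2.1 The Screened Estimator

Consider $N$ independent, identically distributed patients with candidate covariates $X\in\mathbb R^p$ and potential outcomes $Y(0),Y(1)$, all with finite fourth moments. The treatment $Z$ is an independent fair coin. Write $\mu_z=E\{Y(z)\}$, $\tau=\mu_1-\mu_0$ and $\tilde Y=Y-\mu_Z$.

We standardize $\tilde Y$ and each covariate to mean zero and variance one. We assume that the correlation matrix $\Sigma$ of $X$ is nonsingular and that the multiple correlation $R$ of $\tilde Y$ with $X$ lies in $(0,1)$. A *Gaussian null trial* is one in which $(X,Y(0))$ is jointly normal and $Y(1)=Y(0)$.

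For $s\subseteq\{1,\dots,p\}$, let $\hat e_i$ be the fitted values from the logistic regression of $Z$ on an intercept and $X_s$. The OW estimator is
$$
\hat\tau_s=\frac{\sum_i(1-\hat e_i)Z_iY_i}{\sum_i(1-\hat e_i)Z_i}-\frac{\sum_i\hat e_i(1-Z_i)Y_i}{\sum_i\hat e_i(1-Z_i)}.
$$
Let $\beta_s$ and $\sigma_s^2\in[1-R^2,1]$ be the coefficient and residual variance in the population regression of $\tilde Y$ on $X_s$. Let $\mathrm{se}_s$ be any standard error that is consistent for fixed $s$, meaning that $\sqrt N\,\mathrm{se}_s/2\to\sigma_s$ in probability.

Let $t_j$ be the two-sample $t$-statistic for covariate $j$, and put $c=\Phi^{-1}(1-\alpha/2)$. *Screening at level $\alpha$* selects
$$
\hat S=\{j:|t_j|>c\}
$$
and reports $\hat\tau_{\hat S}$ with standard error $\mathrm{se}_{\hat S}$.

### 2.2 The Limiting Distribution

Let $(D,B)$ be a centered normal vector with the covariance matrix of $(X,\tilde Y)$. It represents the scaled chance differences between arms in the covariates and the outcome. Define
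$$
S=\{j:|D_j|>c\},\qquad \Delta_s=B-\beta_s^TD_s,\qquad T=\Delta_S/\sigma_S.
$$

**Proposition 1** (Limit of the screened estimator). *For fixed $p$, as $N\to\infty$,*
$$
\left(\frac{\sqrt N(\hat\tau_{\hat S}-\tau)}2,\ \frac{\hat\tau_{\hat S}-\tau}{\mathrm{se}_{\hat S}}\right)\ \xrightarrow{d}\ (\Delta_S,T).
$$

We measure performance by
$$
V=E(\Delta_S^2),\qquad P_z=\Pr(|T|>z).
$$
By symmetry $E(\Delta_S)=0$, so $V$ is the asymptotic variance relative to the unadjusted estimator. The quantity $P_z$ is the asymptotic type I error at critical value $z>0$. For a fixed model, $V=\sigma_s^2\le1$ and $P_z=2\Phi(-z)$.

Two constants recur, with $\phi$ the standard normal density:
$$
\kappa=\frac{2c\,\phi(c)}{\alpha},\qquad \gamma=\frac{1-\alpha}{\alpha}.
$$
To see the role of $\kappa$, suppose many covariates share a small common imbalance $u$. For $D_j\sim\mathcal N(u,1)$,
$$
E(D_j\mid |D_j|>c)=(1+\kappa)u+O(u^3).
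$$
The selected covariates therefore overstate the common imbalance, by a factor of $5.58$ when $\alpha=0.05$. Balancing them exactly can push the omitted covariates further out of balance than they were at the start.

## 3 Efficiency and Type I Error

### 3.1 Arbitrary Covariates

Let $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

**Proposition 2** (Worst-case cost of screening).

*(a) In every trial,*
$$
V\le\left[1+R\sqrt{\{pH(\alpha)+1\}/2}\right]^2.
$$
*The bound also holds if $S$ is replaced by any random set with expected size $\alpha p$, including one that depends on $B$.*

*(b) There is an absolute constant $c_0>0$ with the following property. For every $\alpha\in(0,0.9]$ and $R\in(0,1)$, there are Gaussian null trials, one for each large $p$, in which screening gives*
$$
\liminf_{p\to\infty}V/p\ \ge\ c_0R^2H(\alpha).
$$
*In these trials every candidate has correlation at least $R/\{\sqrt2(3+c)\}$ with the outcome.*

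*(c) Fix $\alpha\in(0,0.9]$ and $z>0$, and let $R$ depend on $p\to\infty$. If $pR^2\to0$, then $P_z\to2\Phi(-z)$ uniformly over trials. If $pR^2\to\infty$, then $P_z\to1$ in the trials of part (b).*

Part (a) is an entropy bound of the kind developed by Russo and Zou [12]. Part (b) shows that screening attains it up to an absolute constant. In the worst case, choosing covariates by imbalance is thus as harmful as choosing them to distort the result.

The lower bound does not require $N$ to be large compared with $p$, and it is not specific to OW.

**Corollary 1** (Finite samples). *In a Gaussian null trial, condition on an assignment with arm sizes $N_1,N_0\ge1$, and let $p\le N-2$. Suppose the balance tests use the known covariate variances. Consider any difference of weighted outcome means whose weights, possibly negative, sum to one in each arm, exactly balance $X_{\hat S}$, and depend only on $(Z,\hat S,X_{\hat S})$. Its mean squared error is at least $(1/N_1+1/N_0)V$.*

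This covers analysis of covariance (ANCOVA). It also covers OW, with ANCOVA substituted when the logistic fit does not exist.

Take equal arms and $p=N/2$ in the trials of Proposition 2(b). The mean squared error after screening then stays bounded away from zero as $N\to\infty$. The unadjusted estimator and ANCOVA on all $p$ covariates both have mean squared error $O(1/N)$. The high-dimensional advantage conjectured by Zhao and Ding [8] may hold in particular settings, but it cannot hold uniformly.

### 3.2 Weakly Correlated Covariates

The trials in Proposition 2(b) have a strong common factor, so the largest eigenvalue of $\Sigma$ grows with $p$. One might hope that screening is safe whenever the usual collinearity diagnostics are satisfactory. This is false.

**Proposition 3** (Failure with a bounded spectrum). *Suppose $\kappa>1$, which holds for $\alpha\le0.45$. Let $0<m<1<M$ satisfy*
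$$
\kappa(M-1)(1-m)>M+m-1+\gamma(1-1/\kappa).\tag{1}
$$
*For every $R\in(0,1)$, $z>0$ and $\delta>0$, there is a Gaussian null trial with finitely many candidates such that:*

*(a) all eigenvalues of $\Sigma$ lie in $[m,M]$, and $|\Sigma_{jk}|\le\delta$ for $j\ne k$;*

*(b) $V>1/\delta$ and $P_z>1-\delta$.*

At $\alpha=0.05$, condition (1) holds with $m=0.4$ and $M=10$. Every variance inflation factor is then at most $2.5$. More generally, when $\kappa>1$, condition (1) holds for some $m>0$ as soon as
$$
M>1+\frac{1-\alpha}{2c\,\phi(c)},
$$
which is about $5.15$ at $\alpha=0.05$.

The construction arranges the covariates in a tree. Each generation is used to correct the noise in the generation above it, and screening makes each correction too large. Under (1), these overcorrections alternate in sign and grow geometrically with the depth of the tree, while the spectrum of $\Sigma$ stays in a fixed interval.

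### 3.3 Nearly Uncorrelated Covariates

Some restriction like (1) is necessary. Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\Sigma$.

**Proposition 4** (A dimension-free bound). *Suppose $(\chi-1)(\chi c^2+3)<1$, and put*
$$
\bar V=1+\frac{R^2\chi(\chi-1)}{1-(\chi-1)(\chi c^2+3)}.
$$
*Then $E(e^{tT}\mid S=s)\le\exp(\bar Vt^2/2)$ for every $p$, every set $s$ and every real $t$. In particular, $V\le\bar V$ and $P_z\le2\exp\{-z^2/(2\bar V)\}$.*

The proof adapts a Gaussian decomposition used by Bauerschmidt and Bodineau [13] for spin systems.

Together, Propositions 3 and 4 establish a transition. For 5% balance tests there is a critical condition number between $1.13$ and $25$. Below it, $V$ is bounded regardless of the number of covariates. Above it, no such bound exists.

## 4 Numerical Illustration

For trees of depth $L$, the estimator has a normal limit as the generations become large. Table 1 evaluates this limit from equations (C2) and (C4). The entries are values of formulas, not simulation results. The case $L=1$ consists of exchangeable covariates and an outcome that depends on their sum.

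**Table 1.** Limiting performance of screening with $\alpha=0.05$, $R^2=0.5$, $m=0.1$ and $M=10$. Variances are relative to the unadjusted estimator.

| Depth $L$ | Reported variance | Actual variance | Type I error (nominal 0.05) |
|---|---|---|---|
| 1 | 0.84 | 1.29 | 0.11 |
| 2 | 0.80 | 2.44 | 0.26 |
| 3 | 0.79 | 6.33 | 0.49 |
| 4 | 0.78 | 18.5 | 0.69 |

In every row the analysis reports a gain in precision, although precision has been lost.

## 5 Discussion

Keeping outcomes out of the propensity model does not by itself protect the analysis. Baseline imbalance carries information about the chance difference in outcomes, and a routine balance test can use a constant fraction of the most that any selection rule of the same expected size could use. The guarantee for OW holds when the covariates are fixed before the treatment labels are examined. If screening is wanted, Proposition 4 shows that applying it to uncorrelated covariates gives $V\le1$.

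Our results have several limitations. They concern equal allocation and worst cases, and they do not say how large the distortion is in a typical trial. The two bounds in Proposition 2 agree in order but not in their constants. The construction in Proposition 3 uses a very large number of covariates, which we have not quantified. Finally, we have shown that a critical condition number exists, but its value remains open.

## Appendix

### A. Proof of Proposition 1

Fix $s$. Put $\varepsilon_i=\tilde Y_i-\beta_s^TX_{is}$ and $\tilde X_i=(1,X_{is}^T)^T$. The score equations $\sum_i(Z_i-\hat e_i)\tilde X_i=0$ make the two denominators of $\hat\tau_s$ equal, and give
$$
\hat\tau_s-\tau=\frac{\sum_i(Z_i-\hat e_i)\varepsilon_i}{\sum_iZ_i(1-\hat e_i)}.
$$
The logistic coefficient $\hat\theta$ is $O_p(N^{-1/2})$, and
$$
|\hat e_i-1/2-\tilde X_i^T\hat\theta/4|\le(\tilde X_i^T\hat\theta)^2.
$$
Since $E(\tilde X\varepsilon)=0$, it follows that $\sum_i(\hat e_i-1/2)\varepsilon_i=O_p(1)$. The denominator is $N/4+o_p(N)$. Hence
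$$
\frac{\sqrt N(\hat\tau_s-\tau)}2=\frac1{\sqrt N}\sum_i(2Z_i-1)\varepsilon_i+o_p(1).
$$
Also $t_j=N^{-1/2}\sum_i(2Z_i-1)X_{ij}+o_p(1)$. The vector $(2Z-1)(X,\tilde Y)$ has mean zero and the covariance of $(D,B)$. There are finitely many sets $s$, and $\Pr(|D_j|=c)=0$. The central limit and continuous mapping theorems finish the proof. ∎

### B. Proofs of Proposition 2 and Corollary 1

For fixed $s$, let $\Pi_s$ denote linear projection on $D_s$, and let $\Pi$ denote projection on all of $D$. The notation $\Pi_S$ means that the formula for fixed $s$ is evaluated at $s=S$.

**Part (a).** Write
$$
\Delta_s=(B-\tfrac12\Pi B)+(\tfrac12\Pi B-\Pi_sB).\tag{B1}
$$
The first term does not depend on $s$ and has variance $1-3R^2/4\le1$. Since $\operatorname{Cov}(\Pi B,\Pi_sB)=\operatorname{Var}(\Pi_sB)$, the second term equals $(R/2)\zeta_s$ for a standard normal $\zeta_s$.

Let $\pi_s=\Pr(S=s)$. From $\Pr(\zeta_s^2>t)\le e^{-t/2}$,
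$$
E(\zeta_s^2;S=s)\le\int_0^\infty\min(\pi_s,e^{-t/2})\,dt=2\pi_s\log(1/\pi_s)+2\pi_s.
$$
By subadditivity and concavity, the entropy of $S$ is at most $\sum_jH\{\Pr(j\in S)\}\le pH(\alpha)$. Thus $E(\zeta_S^2)\le2pH(\alpha)+2$, and Minkowski's inequality gives (a).

**Part (b): construction.** Let $p=2n$. For odd $p$, add one covariate to the second group below, which changes none of the limits. Put $\lambda=1/(3+c)$ and $\nu_i^2=1-i^2\lambda^2$ for $i=1,2$. With independent standard normals $F,W,\varepsilon_0,\varepsilon_1,\dots$, define for large $n$
$$
D_j=\begin{cases}\lambda F+(\alpha n)^{-1/2}W+\{\nu_1^2-(\alpha n)^{-1}\}^{1/2}\varepsilon_j,&j\le n,\\[2pt] 2\lambda F+\nu_2\varepsilon_j,&j>n,\end{cases}
$$
$$
B=R\,\frac{\Pi(W+F)}{\operatorname{sd}\{\Pi(W+F)\}}+\sqrt{1-R^2}\,\varepsilon_0.
$$
Give $(X,Y(0))$ the law of $(D,B)$. The standard deviation in the denominator is at most $\sqrt2$. This yields the stated correlations with the outcome, and also
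$$
|\Delta_S|\ge\frac R{\sqrt2}\,|\Pi_SW+\Pi_SF|-|B|.\tag{B2}
$$

**Part (b): the limit.** Let $s$ contain $k_1,k_2\ge1$ covariates from the two groups, with averages $\bar D_1,\bar D_2$. By exchangeability, $\Pi_sW$ and $\Pi_sF$ depend only on these averages. The residual of $\bar D_1-\bar D_2/2$ on $\bar D_2$ is
$$
C=\bar D_1-\bar D_2/2+O(k_2^{-1})\bar D_2.
$$
Direct calculation gives $\operatorname{Cov}(W,\bar D_2)=0$, $\operatorname{Cov}(W,C)=(\alpha n)^{-1/2}$, $\operatorname{Cov}(F,C)=O(k_2^{-1})$, and
$$
\operatorname{Var}(C)=\frac1{\alpha n}+\frac{\nu_1^2-(\alpha n)^{-1}}{k_1}+\frac{\nu_2^2}{4k_2}+O(k_2^{-2}).
$$
In particular, $\Pi_sW=(\alpha n)^{-1/2}C/\operatorname{Var}(C)$.

Let $q_i(f)$ be the probability that a $\mathcal N(i\lambda f,\nu_i^2)$ variable lies outside $[-c,c]$, and let $m_i(f)$ be its mean given that event. Now take $s=S$. Conditionally on $(F,W)$, the law of large numbers gives $k_i/n\to q_i(F)$ and $\bar D_i\to m_i(F)$ in probability. Therefore $\Pi_SF=O_p(1)$, and
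$$
\frac{\Pi_SW}{\sqrt n}\ \xrightarrow{p}\ g_\alpha(F),\qquad
g_\alpha=\frac{\sqrt\alpha\,(m_1-m_2/2)}{1+\alpha\nu_1^2/q_1+\alpha\nu_2^2/(4q_2)}.\tag{B3}
$$
By (B2) and Fatou's lemma, $\liminf V/p\ge R^2E\{g_\alpha(F)^2\}/4$.

**Part (b): the constant.** We have
$$
m_i(f)-i\lambda f=\frac{\nu_i}{q_i(f)}\left\{\phi\Big(\frac{c-i\lambda f}{\nu_i}\Big)-\phi\Big(\frac{c+i\lambda f}{\nu_i}\Big)\right\}.
$$
For $f>0$ this is positive, and as $f\to\infty$ its logarithm is asymptotic to $-i^2\lambda^2f^2/(2\nu_i^2)$. Hence $m_1-m_2/2>0$ for large $f$. Since $g_\alpha$ is real analytic, $g_\alpha(F)\ne0$ almost surely.

As $\alpha\to0$ we have $\lambda c\to1$, and the normal tail expansion gives
$$
q_i(f)/\alpha\to e^{-i^2/2}\cosh(if),\qquad m_i(f)/c\to\tanh(if),\qquad i=1,2.
$$
So $g_\alpha(f)^2/(\alpha c^2)$ has a positive limit for every $f\ne0$. Moreover $H(\alpha)\sim\alpha c^2/2$.

By Fatou's lemma, the positive function $\alpha\mapsto E\{g_\alpha(F)^2\}/H(\alpha)$ is lower semicontinuous on $(0,0.9]$ and has a positive lower limit at zero. Its infimum is therefore positive, which proves (b).

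**Part (c).** If $pR^2\to0$, then (B1) and the bound on $E(\zeta_S^2)$ give $E(\Delta_S-B)^2\to0$ uniformly over trials. Since $1-R^2\le\sigma_S^2\le1$, the first claim follows.

If $pR^2\to\infty$, then (B2) and (B3) give $|\Delta_S|\to\infty$ in probability, because $g_\alpha(F)$ is almost surely nonzero and does not depend on $R$. Finally, $|T|\ge|\Delta_S|$. ∎

**Proof of Corollary 1.** Write the estimator as $w^TY$, with the control weights negated. Let $w_0=Z/N_1-(1-Z)/N_0$. The vector $w-w_0$ sums to zero within each arm, so it is orthogonal to $w_0$. The statistic $(w_0^TX,w_0^TY)/\|w_0\|$ has exactly the law of $(D,B)$ and determines $\hat S$.

For fixed $s$, let $\varepsilon^{(s)}=Y-X_s\beta_s\in\mathbb R^N$. On $\{\hat S=s\}$, exact balance makes the estimation error equal to
$$
w_0^T\varepsilon^{(s)}+(w-w_0)^T\varepsilon^{(s)}.
$$
By normality, the component of $\varepsilon^{(s)}$ orthogonal to $w_0$ is centered and independent of $(w_0^TX,w_0^TY,X_s)$. Given these variables, the error therefore has mean $w_0^T\varepsilon^{(s)}$, and its second moment is at least the square of this mean. Summing over $s$ gives the bound $\|w_0\|^2V=(1/N_1+1/N_0)V$. ∎

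### C. Proof of Proposition 3

Condition (1) is strict, so we may shrink $[m,M]$ slightly. It is then enough to obtain eigenvalues arbitrarily close to that interval. Put
$$
v=M+m-1,\qquad \rho^2=(M-1)(1-m),\qquad \eta^2=v-\rho^2=mM.
$$

**Step 1: the covariates.** Take a rooted tree of depth $L$ in which each node at depth $\ell-1$ has $b_\ell$ children. Give each node $k$ independent standard normals $\varepsilon_k,\xi_k$, and label the root $0$.

For $k\neq0$, let $C_k$ be $\varepsilon_k$ minus the average of $\varepsilon$ over $k$ and its siblings. Put $U_0=\sqrt v\,\xi_0$, and put $U_k=\rho C_k+\eta\xi_k$ at every other internal node. For a node $k$ at depth $\ell$ with parent $j$, define
$$
X_k=U_j/\sqrt{b_\ell}+C_k,\qquad\text{and let}\qquad Y=R\,\xi_0+\sqrt{1-R^2}\,\varepsilon_0.
$$
The covariates of the children of $j$ sum to $\sqrt{b_\ell}\,U_j$. In particular $\xi_0$ lies in the span of the covariates, so the multiple correlation is $R$.

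Within each family of siblings, change orthonormal coordinates from the $X_k$ to their normalized sum $U_j$ and their contrasts. Then apply the same change to the $U_k$ of each family of internal nodes. The covariance matrix becomes block diagonal. Its blocks are the scalars $v$, $\eta^2$ and $1$, all in $[m,M]$, and the matrix
$$
\begin{pmatrix}1&\rho\\ \rho&v\end{pmatrix},
$$
whose eigenvalues are $m$ and $M$.

As $\min_\ell b_\ell\to\infty$, the variances of the $X_k$ tend to one and their covariances tend to zero, uniformly. This gives (a).

The vector $(D,B)$ has the law of the standardized $(X,Y)$, so we now use $(X,Y)$ to denote it before standardization. A node $k$ at depth $\ell$ is selected when $|X_k|>c\operatorname{sd}(X_k)$. This threshold tends to $c$ as $b_\ell\to\infty$.

**Step 2: regression on a fixed set.** Fix $s$ and an internal node $j$. The selected covariates strictly below $j$ depend on the rest of the tree only through $U_j$. Their likelihood for $U_j$ is that of a single observation $\hat U_j\sim\mathcal N(U_j,\theta_j)$, where $\theta_j\in[0,\infty]$. Put
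$$
r_j=\frac{\rho^2}{v+\theta_j}\le\frac{\rho^2}v<1,\qquad G_j=\frac{\rho\,\hat U_j}{v+\theta_j},
$$
with $r_j=G_j=0$ at leaves and when $\theta_j=\infty$.

Suppose $j$ has $b$ children. For a child $k$, the selected covariates below $k$ have likelihood for $C_k$ proportional to
$$
\exp\{(G_kC_k-r_kC_k^2/2)/(1-r_k)\}.
$$
These lower covariates are independent of $U_j$. Given them, the vector $(C_k)$ is a nondegenerate normal on the hyperplane $\sum_kC_k=0$, with parameters continuous in the $(r_k,G_k)$.

Generalized least squares then shows that, for each pattern of selected children, $(r_j,G_j)$ is a continuous function of the children's $(X_k,r_k,G_k)$. This includes the empty pattern, where $\theta_j=\infty$, and the full pattern, where $\theta_j=0$.

If all $r_k$ equal $r$, the conditional mean of $C_k$ is $G_k-\bar G$, and the conditional covariance is $(1-r)(I-\mathbf 1\mathbf 1^T/b)$. If $n\ge1$ children are selected, it follows that
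$$
\hat U_j=\frac{\sqrt b}{n}\sum_{k\text{ selected}}(X_k-G_k+\bar G),\qquad \theta_j=(1-r)\frac{b-n}{n}.\tag{C1}
$$

**Step 3: the effect of screening.** Evaluate these quantities at $s=S$. Take iterated limits: first $b_L\to\infty$, then $b_{L-1}\to\infty$, and so on.

We claim that if $j$ has $h$ generations below it, then for every $u$, conditionally on $U_j=u$,
$$
\theta_j\xrightarrow{p}\theta_h,\qquad \hat U_j\xrightarrow{d}\mathcal N(A_hu,\omega_h^2).
$$
The constants, indexed by height, are defined from $r_0=Q_0=w_0=0$ by
$$
\begin{aligned}
\theta_h&=\gamma(1-r_{h-1}),& r_h&=\rho^2/(v+\theta_h),\\
A_h&=1+\kappa(1-Q_{h-1}),& Q_h&=r_hA_h,\\
\omega_h^2&=(1-Q_{h-1})^2(1+\kappa)(\gamma-\kappa)+\gamma w_{h-1}^2,\qquad& w_h^2&=(r_h/\rho)^2(\eta^2A_h^2+\omega_h^2).
\end{aligned}\tag{C2}
$$

We argue by induction on $h$, writing $(r,Q,w)=(r_{h-1},Q_{h-1},w_{h-1})$. First keep the number $b$ of children of $j$ fixed and take the deeper limits. Given the $C_k$, the children's subtrees are independent. By the induction hypothesis, in the limit
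$$
r_k=r,\qquad G_k=QC_k+w\zeta_k,
$$
where the $\zeta_k$ are independent standard normals. For $h=1$ this holds trivially.

By the continuity in Step 2, we may apply (C1) in this limit. Let $I_k$ indicate that child $k$ is selected. Centered terms sum to zero, so when $n\ge1$,
$$
\hat U_j=u+\frac bn\cdot\frac1{\sqrt b}\sum_k(I_k-\alpha)\{(1-Q)C_k-w(\zeta_k-\bar\zeta)\}.\tag{C3}
$$

Now let $b\to\infty$. We have $I_k=1\{|\varepsilon_k+t|>c'\}$, where $t=u/\sqrt b-\bar\varepsilon=O_p(b^{-1/2})$ and $c'\to c$. Thus $n/b\to\alpha$, which gives $\theta_j\to\theta_h$. It also allows us to replace $C_k$ by $\varepsilon_k$ and to drop $\bar\zeta$ in (C3), with error $o_p(1)$.

The functions $\varepsilon1\{|\varepsilon+t|>c'\}$ and $\zeta1\{|\varepsilon+t|>c'\}$ form Vapnik–Chervonenkis classes with square-integrable envelopes, and they are continuous in $L^2$ as functions of $(t,c')$. Their centered empirical processes at the random $(t,c')$ therefore differ by $o_p(1)$ from those at $(0,c)$ [14, Lemma 19.24]. The second function has mean zero. The first has mean
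$$
\phi(c'-t)-\phi(c'+t)=2c'\phi(c')t+O(t^3).
$$
Writing $I_k^0=1\{|\varepsilon_k|>c\}$ and using $2c\phi(c)=\alpha\kappa$, we obtain
$$
\hat U_j=\{1+\kappa(1-Q)\}u+\frac1{\alpha\sqrt b}\sum_k\left[(1-Q)(I_k^0-\alpha-\alpha\kappa)\varepsilon_k-w(I_k^0-\alpha)\zeta_k\right]+o_p(1).
$$
The summands are independent and centered. Since $E(I_k^0\varepsilon_k^2)=\alpha(1+\kappa)$, each has variance $\alpha^2\omega_h^2$. The central limit theorem proves the claim.

At the root, the projection of $U_0$ on the selected covariates is $v\hat U_0/(v+\theta)$, where $\theta$ is the variance attached to $\hat U_0$. Put $d_L=v/(v+\theta_L)$. Then
$$
\sigma_S^2\xrightarrow{p}1-R^2d_L,\qquad \Delta_S\xrightarrow{d}\mathcal N(0,V_L),
$$
$$
V_L=1-R^2+R^2\left\{(1-vQ_L/\rho^2)^2+d_L^2\omega_L^2/v\right\}.\tag{C4}
$$

**Step 4: geometric growth.** It remains to show that $|Q_L|\to\infty$. The polynomial
$$
f(t)=t^2-(v+\gamma)t+\gamma\rho^2
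$$
satisfies $f(0)>0$ and $f(\rho^2)=-\rho^2\eta^2<0$. Its roots therefore satisfy $0<t_-<\rho^2<t_+$. Condition (1) says exactly that $f(\kappa\rho^2)>0$. Since $\kappa>1$, this gives $\kappa\rho^2>t_+$.

Let $a_h=(t_+^{h+1}-t_-^{h+1})/(t_+-t_-)$. Then $a_{-1}=0$, $a_0=1$ and
$$
a_h=(v+\gamma)a_{h-1}-\gamma\rho^2a_{h-2}.
$$
By (C2) and induction, $r_h=\rho^2a_{h-1}/a_h$. Put $y_h=a_h(Q_h-r_h)$. Then $y_0=0$, and (C2) gives
$$
y_h=\kappa\rho^2(a_{h-1}-\rho^2a_{h-2}-y_{h-1}).
$$
With $x=-1/(\kappa\rho^2)$, this telescopes:
$$
x^Ly_L=-\sum_{h=0}^{L-1}(a_h-\rho^2a_{h-1})x^h\ \longrightarrow\ -\frac{1-\rho^2x}{1-(v+\gamma)x+\gamma\rho^2x^2}.
$$
The series converges because $|x|t_+<1$, and its sum is nonzero because $x<0$. Consequently $|Q_L-r_L|$ is asymptotic to a positive multiple of $(\kappa\rho^2/t_+)^L$. As $0\le r_L<1$, we conclude that $V_L\to\infty$.

Choose $L$ large, and then choose $b_1,\dots,b_L$ large in turn. Second moments are lower semicontinuous under weak convergence, and $|T|\ge|\Delta_S|$. This gives (b). ∎

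### D. Proof of Proposition 4

**Step 1: a variance bound.** We first show that if $\zeta\sim\mathcal N(u,1)$ and $d>0$, then
$$
\operatorname{Var}(\zeta\mid|\zeta|>d)\le d^2+4.\tag{D1}
$$
By symmetry, take $u\ge0$. Let $\mu(x)$ be the mean of a $\mathcal N(x,1)$ variable given that it exceeds $d$, and put $\mu_*=\mu(0)$. The normal hazard function is convex with derivative in $(0,1)$ [15]. Hence $\mu$ is convex, and its derivative, which is the conditional variance, lies in $(0,1)$.

The two tails of $\zeta$ have means $\mu(u)$ and $-\mu(-u)$, which differ by at most $2\mu_*+u$. The log odds of the upper tail against the lower tail is $\int_{-u}^u\mu(x)\,dx\ge2\mu_*u$. Decomposing the variance by tail gives
$$
\operatorname{Var}(\zeta\mid|\zeta|>d)\le1+\frac{(\mu_*+u/2)^2}{\cosh^2(\mu_*u)}\le1+\mu_*^2+\frac1{4\mu_*^2}.
$$
The second step uses $\cosh^2y\ge1+y^2$ and the Cauchy–Schwarz inequality. Now $\mu_*^2\ge2/\pi$. Jensen's inequality gives $\mu_*^2\le1+d\mu_*$, and hence $\mu_*^2\le d^2+2$. This proves (D1).

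**Step 2: decomposition.** Let $m\le1\le M$ be the extreme eigenvalues of $\Sigma$, so that $1/m\le\chi$. Write
$$
D=U+\sqrt m\,\varepsilon,\qquad U=(\Sigma-mI)^{1/2}g,
$$
with independent standard normal vectors $g$ and $\varepsilon$. Let $q_1(u)=\Pr(|u+\sqrt m\,\varepsilon_1|>c)$ and $q_0=1-q_1$.

For each of these two events, $(\log q_i)''(u)$ equals $m^{-2}$ times the conditional variance of $u+\sqrt m\,\varepsilon_1$, minus $m^{-1}$. The function $q_0$ is log-concave. Together with (D1), this gives
$$
-1/m\le(\log q_0)''\le0,\qquad (\log q_1)''\le(\chi c^2+3)/m.
$$
Given $S=s$, the density of $g$ is proportional to
$$
e^{-\|g\|^2/2}\prod_{j\in s}q_1(U_j)\prod_{j\notin s}q_0(U_j).
$$
This density is even. The Hessian of its negative logarithm is at least $\ell I$, where $\ell=1-(\chi-1)(\chi c^2+3)>0$.

**Step 3: the moment generating function.** Let $a=\operatorname{Cov}(D,\Delta_s/\sigma_s)$. Then $a_j=0$ for $j\in s$, and
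$$
\|a\|^2\le M\,a^T\Sigma^{-1}a=M\{1-(1-R^2)/\sigma_s^2\}\le MR^2.
$$
Exponential tilting by $t\Delta_s/\sigma_s$ shifts $D$ by $ta$. Therefore
$$
E(e^{tT}\mid S=s)=e^{t^2/2}\,E\left\{\prod_{j\notin s}\frac{q_0(U_j+ta_j)}{q_0(U_j)}\,\middle|\,S=s\right\}\le e^{t^2/2}\,E\{e^{t\Psi(g)}\mid S=s\},
$$
where $\Psi(g)=\sum_ja_j(\log q_0)'(U_j)$. The inequality uses the concavity of $\log q_0$.

The function $\Psi$ is odd, so its conditional mean is zero. Its gradient satisfies
$$
\|\nabla\Psi\|^2\le(M-m)\|a\|^2/m^2\le R^2\chi(\chi-1).
$$
We now use the Bakry–Émery criterion with Herbst's argument [16, Chapter 5]. Under a density whose negative logarithm has Hessian at least $\ell I$, every centered $K$-Lipschitz function $\Psi$ satisfies $E(e^{t\Psi})\le\exp\{t^2K^2/(2\ell)\}$. This gives the stated bound on the moment generating function.

It follows that $V\le E(T^2)\le\bar V$. The bound on $P_z$ follows from Chernoff's inequality. ∎

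## References

1. Williamson EJ, Forbes A, White IR. Variance reduction in randomised trials by inverse probability weighting using the propensity score. *Stat Med.* 2014;33:721–737.
2. Shen C, Li X, Li L. Inverse probability weighting for covariate adjustment in randomized studies. *Stat Med.* 2014;33:555–568.
3. Zeng S, Li F, Wang R, Li F. Propensity score weighting for covariate adjustment in randomized clinical trials. *Stat Med.* 2021;40:842–858. arXiv:2004.10075.
4. Li F, Morgan KL, Zaslavsky AM. Balancing covariates via propensity score weighting. *J Am Stat Assoc.* 2018;113:390–400.
5. Senn S. Testing for baseline balance in clinical trials. *Stat Med.* 1994;13:1715–1726.
6. Mutz DC, Pemantle R, Pham P. The perils of balance testing in experimental design: messy analyses of clean data. *Am Stat.* 2019;73:32–42.
7. Permutt T. Testing for imbalance of covariates in controlled experiments. *Stat Med.* 1990;9:1455–1462.
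8. Zhao A, Ding P. A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.
9. Berk R, Brown L, Buja A, Zhang K, Zhao L. Valid post-selection inference. *Ann Stat.* 2013;41:802–837.
10. Lu X, Ding P. Rerandomization for covariate balance mitigates $p$-hacking caused by strategically selecting covariates in regression adjustment. arXiv:2505.01137.
11. Fisher A. Treatment effect bias from sample snooping: blinding outcomes is neither necessary nor sufficient. arXiv:2007.02514.
12. Russo D, Zou J. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219.
13. Bauerschmidt R, Bodineau T. A very simple proof of the LSI for high temperature spin systems. *J Funct Anal.* 2019;276:2582–2588.
14. van der Vaart AW. *Asymptotic Statistics.* Cambridge University Press; 1998.
15. Sampford MR. Some inequalities on Mill's ratio and related functions. *Ann Math Stat.* 1953;24:130–132.
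16. Bakry D, Gentil I, Ledoux M. *Analysis and Geometry of Markov Diffusion Operators.* Springer; 2014.
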